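# Incentive Design with Hidden Bids in Tullock Contests: Three Draws Suffice to Approach the First Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator in a Tullock contest can steer its subordinates by assigning them valuations of the prize, as proposed by Díaz-García, Paarporn and Marden. We determine how far this mechanism can be improved when the coordinator observes only the winners of independent lottery draws. There are at least two subordinates and $m\ge1$ opponents, costs are linear and known, payments are nonnegative, and the budget must hold in expectation. With one draw, no contract improves on optimal valuations in any pure or mixed equilibrium. Optimal valuations secure a fraction $1/(m+1)$ of the first-best winning probability, and this is tight. With two draws and a choice of equilibrium, the tight fraction is $(m+1)/(2m+1)$. With three draws, an explicit contract comes arbitrarily close to the first best, within budget, in every equilibrium.

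## I. Introduction

An organization that competes for a resource through self-interested agents often sees which agent succeeded, but not what each agent spent. Its incentives must then be tied to outcomes. The Tullock contest [1] is a convenient model of this situation, since the winner of its lottery is a random sample of the bids.

Díaz-García, Paarporn and Marden [2] study a coordinator that assigns a valuation to each subordinate, subject to a budget constraint. They find that optimal valuations are proportional to the square roots of the per-unit costs. An assigned valuation is a bonus paid to the winner of one draw. Now suppose that the prize is split into a few equal lots, each drawn separately. The opponents' payoffs do not change, but the coordinator sees a few more samples. This leads to our question: how many draws does the coordinator need to improve on valuation design, and to do as well as if it saw the bids?

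Several lines of work are related. Fees contingent on winning are standard in delegated contests [3]. Mealem and Nitzan [4] design valuations under a balanced budget and increase effort further by biasing the lottery. Kawamori [5] extracts the full surplus with success functions that depend freely on efforts. Our coordinator can neither alter the lottery nor observe efforts. From contract theory we borrow the principle of paying on the most informative outcome [6]. We also borrow the idea that a rare random action by one agent can help to discipline another. Legros and Matthews [7] use this idea with large fines, and Rahman [8] with secret recommendations. Mixed equilibria are also known to outperform pure ones in some multi-agent contracting models [9], [10]. Our setting has no fines and no mediator, and the opponents respond strategically to the contract.

We first bound the winning probability under every payment scheme, including schemes that observe bids. We call this bound the first best. We then find the exact worst-case fraction of it that is attainable with each number of draws.

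| Draws | Worst-case fraction | Attained or approached in |
|---|---|---|
| 1 | $1/(m+1)$ | the equilibrium of valuation design |
| 2 | $(m+1)/(2m+1)$ | a selected pure equilibrium |
| 3 or more | $1$ | every equilibrium |

The upper bounds cover all contracts and all mixed equilibria within budget. Thus the mechanism of [2] is optimal for the information it uses, while two more draws can multiply its winning probability by a factor arbitrarily close to $m+1$. The three-draw contract pays a second subordinate, who may be arbitrarily inefficient, to enter rarely with a large bid. It relies on large bonuses paid with small probability.

## II. Multi-player Tullock Contest with Hidden Bids

The players are the subordinates $\mathcal K=\{1,\dots,k\}$, with $k\ge2$, and $m\ge1$ opponents. Player $i$ bids $x_i\ge0$ at per-unit cost $c_i>0$, and we order the subordinates so that $c_1\le\dots\le c_k$. Let $X$ and $Y$ be the total bids of the subordinates and of the opponents. Write

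$$\alpha=X+Y,\qquad p_i=x_i/\alpha,\qquad p_O=Y/\alpha .$$

Opponent $j$ has valuation $v_j>0$ and utility $v_jp_j-c_jx_j$, and we set $w_j=c_j/v_j$. The coordinator values the prize at $1$. If all bids are zero, nobody wins and nobody is paid. All parameters are commonly known.

The prize is divided into $d$ equal lots. Each lot independently goes to player $i$ with probability $p_i$. A *$d$-draw contract* is announced publicly and pays each subordinate a nonnegative amount that depends only on the list of $d$ winners. If $\pi_i$ is subordinate $i$'s expected payment given the bids, its utility is $\pi_i-c_ix_i$. Valuation design is the one-draw contract $\pi_i=v_ip_i$.

Players bid simultaneously, and *equilibrium* means pure or mixed Nash equilibrium. In an equilibrium, let

$$W=\mathbb E[X/\alpha],\qquad T=\sum_{i\in\mathcal K}\mathbb E[\pi_i]$$

be the coordinator's winning probability and expected expenditure. The equilibrium is *affordable* if $T\le W$. This is the budget constraint imposed in the optimization problems of [2], except that we allow a surplus. Let $V_d$ be the supremum of $W$ over all affordable equilibria of all $d$-draw contracts.

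### A. An Upper Bound for Every Payment Scheme

The opponents enter the analysis through the function

$$F(a)=1-\sum_{j\notin\mathcal K}[1-w_ja]^+ .$$

It is concave, satisfies $F(0)=1-m$, and increases strictly until it reaches $1$. For $P\in[0,1]$, let $A(P)$ be the least $a\ge0$ with $F(a)=P$. Define the *first best* as

$$V^*=F(1/c_1).$$

**Lemma 1.** *Consider an equilibrium under any bounded nonnegative payments to the subordinates, possibly depending on the bids. The opponents use pure strategies, and $D=\mathbb E[\alpha^{-1}]$ is finite. With $B=\mathbb E[X\alpha^{-2}]$,*

$$F(1/D)=1-\mathbb E[Y\alpha^{-2}]/D\le W. \tag{1}$$

*If $W>0$, then $b=W/B$ satisfies*

$$F(b)\ge W,\qquad \mathbb E[X]\ge Wb. \tag{2}$$

*If the equilibrium is also affordable, then $W\le V^*$.*

The value $V^*$ is what the coordinator obtains when its cheapest subordinate spends the entire expected revenue on bidding. We assume $V^*>0$, since otherwise nothing can be won within budget.

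## III. Incentive Design from Lottery Draws

Our tightness results use one family of instances. In the instance $\mathcal I_C$, where $C\ge1$, we take $c_1=1$, $c_2=\dots=c_k=C$, and $w_j=1$ for every opponent. Here $V^*=1$.

### A. Incentive Design with One Draw

For $P\in(0,1]$, define

$$\Phi(P)=\min\Big\{\sum_{i\in\mathcal K}\frac{c_iq_i}{1-q_i}\;:\;q\in[0,1)^k,\ \sum_{i\in\mathcal K} q_i=P\Big\}.$$

**Theorem 1.** *The value $V_1$ is the unique solution in $(0,1]$ of*

$$F\big(P/\Phi(P)\big)=P, \tag{3}$$

*and it is attained by valuations proportional to $\sqrt{c_i}$. Moreover, $V_1\ge V^*/(m+1)$, with equality on $\mathcal I_C$ for $C\ge4$.*

The square-root rule is due to [2]. Theorem 1 adds that the rule cannot be beaten by paying subordinates when other players win, even if such payments induce randomization. Randomization is the main difficulty in the proof, because one subordinate's random bid can make the others cheaper to motivate.

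**Remark 1.** The closed form in [2, Theorem 1] requires both subordinates to bid. For subordinate costs $1$ and $9$ and one opponent with $w_j=1$, it gives $6/11$, whereas $V_1=1/2$. At the valuations proposed there, the costlier subordinate stays out and the budget is exceeded.

### B. Incentive Design with Two Draws

A second draw allows the coordinator to reward a subordinate for winning twice, an event that is more sensitive to its bid.

**Theorem 2.** *On every instance, some two-draw contract has an affordable pure equilibrium with*

$$W\ge\frac{m+1}{2m+1}\,V^*.$$

*On $\mathcal I_C$, the value $V_2$ converges to $(m+1)/(2m+1)$ as $C\to\infty$.*

Two draws therefore secure more than half of the first best against any number of opponents. They cannot always approach it, even in mixed equilibria.

### C. Incentive Design with Three Draws

We now use the contract

$$\pi_1=M\,p_1p_2(\gamma+p_1),\qquad \pi_2=L\,p_2^2(\sigma p_2+p_O), \tag{4}$$

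and pay no other subordinate. Subordinate 1, the *worker*, receives $M\gamma$ if the first two winners are $(1,2)$, and a further $M$ if the third winner is $1$. Subordinate 2, the *auditor*, receives $L\sigma$ for winning all three lots. It receives $L$ if it wins the first two and an opponent wins the third.

**Theorem 3.** *For every $P\in(0,V^*)$, there are $M,L,\sigma>0$ and $\gamma\ge0$ such that the contract (4) has an equilibrium, and every equilibrium satisfies*

$$T\le P\le W.$$

*Consequently, $V_d=V^*$ for all $d\ge3$.*

To see the idea, note that a worker who wins almost surely has little effect on the draws. It must then be paid much more than its cost. Under (4), the worker is paid only when the auditor enters. The auditor's bid dilutes the worker's share to about one third or less, where the payment is sensitive to the worker's bid. The auditor, in turn, profits from entering when the worker bids too little. For large $M$ its entry is rare, and neither subordinate earns a rent.

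For example, take $\mathcal I_C$ with $m=1$ and $C\ge4$, where valuation design gives $1/2$. For $P=4/5$, the design is calibrated near $\gamma=0$ and $\sigma=3/7$. This corresponds to bids of $0.64$ by the worker, $0.16$ by the opponent, and a rare $1.12$ by the auditor.

**Remark 2.** Randomization is necessary. For any fixed $d$, affordable pure equilibria on $\mathcal I_C$ satisfy $W\le1-m/(md+1)+o(1)$ as $C\to\infty$.

## IV. Conclusion

Valuation design is the best use of a single observed winner, but it can lose a factor $m+1$ against the first best. With at least two subordinates, three draws are sufficient to make the loss arbitrarily small, and in the worst case they are necessary. The construction uses knowledge of the parameters and a budget that holds only in expectation. It remains open what can be achieved when payments are capped, or when the budget must hold after every outcome.

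## References

[1] G. Tullock, "Efficient rent seeking," in *Toward a Theory of the Rent-Seeking Society*, Texas A&M University Press, 1980.

[2] G. Díaz-García, K. Paarporn, and J. R. Marden, "Incentive design in competitive resource allocation: Exploiting valuation asymmetry in Tullock contests," arXiv:2605.07045, 2026.

[3] K. H. Baik and J. Kim, "Contests with bilateral delegation: Unobservable contracts," *Journal of Institutional and Theoretical Economics*, vol. 170, 2014.

[4] Y. Mealem and S. Nitzan, "Direct and structural discrimination in contests," CESifo Working Paper 4518, 2013.

[5] T. Kawamori, "Extractive contest design," arXiv:2006.01808, 2020.

[6] R. D. Innes, "Limited liability and incentive contracting with ex-ante action choices," *Journal of Economic Theory*, vol. 52, 1990.

[7] P. Legros and S. A. Matthews, "Efficient and nearly-efficient partnerships," *Review of Economic Studies*, vol. 60, 1993.

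[8] D. Rahman, "But who will monitor the monitor?" *American Economic Review*, vol. 102, 2012.

[9] M. Babaioff, M. Feldman, and N. Nisan, "Mixed strategies in combinatorial agency," arXiv:1401.3837.

[10] P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim, "Black-box lifting and robustness theorems for multi-agent contracts," arXiv:2511.19358, 2025.

[11] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, 1990.

## Appendix

Let $u_i$ denote subordinate $i$'s equilibrium utility. Bidding zero is available, so $u_i\ge0$, and

$$T=\sum_{i\in\mathcal K}\big(u_i+c_i\mathbb E[x_i]\big). \tag{5}$$

Under a $d$-draw contract, equilibrium bids are bounded, and expected utility is differentiable in a player's own positive bid. Hence every positive point in the support of a strategy is optimal and satisfies the first-order condition. We write $\xi_i$ for the largest point in the support of subordinate $i$.

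### A. Proof of Lemma 1

Fix an opponent $j$. If all other bids were almost surely zero, $j$ would have no best response. Otherwise its expected utility is strictly concave, so its strategy is pure.

If $x_j>0$, then $D<\infty$, and the first-order condition is $D-\mathbb E[x_j\alpha^{-2}]=w_j$. If $x_j=0$, small bids are unprofitable, which gives $\alpha>0$ almost surely and $D\le w_j$. Set

$$\Psi(s)=\sum_{j\notin\mathcal K}[s-w_j]^+=s\big(1-F(1/s)\big).$$

Summing over the opponents gives $\Psi(D)=\mathbb E[Y\alpha^{-2}]=D-B$, so $F(1/D)=B/D$. Since $X/\alpha=1-Y/\alpha$ is nonincreasing in $1/\alpha$, Chebyshev's association inequality gives $B\le WD$. This proves (1).

Next let $s=1/b=B/W\le D$. If $\Psi(s)>0$, then $\Psi$ has slope at least $1$ on $[s,D]$, and

$$\Psi(s)\le\Psi(D)-(D-s)=s(1-W).$$

This bound is trivial if $\Psi(s)=0$. Hence $F(b)\ge W$. Cauchy–Schwarz gives $W^2\le\mathbb E[X]\,B$, which completes (2).

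Finally, affordability and (5) give $c_1Wb\le T\le W$. Thus $W\le F(b)\le F(1/c_1)$. ∎

### B. Proof of Theorem 1

The function $\Phi$ is convex and continuous, and $\Phi(P)/P\to c_1$ as $P\to0$. Thus $F(P/\Phi(P))-P$ is continuous and strictly decreasing. It is positive near $0$ and nonpositive at $1$, so (3) has a unique solution $V$.

**Attainment.** The minimizer for $\Phi(V)$ is $q_i=[1-\sqrt{c_i/\lambda}]^+$ for some $\lambda>0$. Set $\alpha=V/\Phi(V)$ and $v_i=\alpha\sqrt{\lambda c_i}$ for $i\in\mathcal K$. By [2, Lemma 1], the equilibrium shares in a Tullock contest are $[1-\alpha c_i/v_i]^+$, where the total bid $\alpha$ makes them sum to one. Our subordinates' shares equal $q_i$, and (3) says that all shares sum to one. Hence $W=V$ and $T=\sum_i v_iq_i=\alpha\Phi(V)=V$.

**Upper bound.** Consider an affordable equilibrium of a one-draw contract with $W>0$. Let $\bar p_i=\mathbb E[p_i]$. For each subordinate $l$ with $\bar p_l>0$, put

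$$\beta_l=\mathbb E[x_l\alpha^{-2}]/\bar p_l,\qquad e_l=\sum_{j\ne l}\mathbb E_l[x_j\alpha^{-2}].$$

Here $\mathbb E_l$ denotes expectation when $l$ bids $\xi_l$, and $j$ ranges over all other players.

Suppose $l$ is paid $t_l$ when it wins. Payments for other players' wins can only lower its marginal utility. The first-order condition at $\xi_l$ therefore gives $c_l\le t_le_l$. In particular $e_l>0$, and

$$\mathbb E[\pi_l]\ge c_l\bar p_l/e_l. \tag{6}$$

We next bound $e_l$. For any random variable $S\ge0$, the ratio

$$h(x)=\mathbb E[(x+S)^{-2}]\big/\mathbb E[(x+S)^{-1}]$$

is nonincreasing in $x$, as differentiation and Cauchy–Schwarz show. We use this twice.

First, take $S=\alpha-x_l$. Then $\beta_l$ is a weighted average of $h(x_l)$ over $0<x_l\le\xi_l$. Hence $\beta_l\ge\mathbb E_l[\alpha^{-2}]/\mathbb E_l[\alpha^{-1}]$.

Second, take $S=\alpha-x_j$ under $\mathbb E_l$, and reweight the law of $x_j$ by $\mathbb E_l[\alpha^{-1}\mid x_j]$. Chebyshev's association inequality for $x_j$ and $h(x_j)$ gives

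$$\mathbb E_l[x_j\alpha^{-2}]\le\mathbb E_l[x_j\alpha^{-1}]\,\frac{\mathbb E_l[\alpha^{-2}]}{\mathbb E_l[\alpha^{-1}]}\le\bar p_j\beta_l .$$

The last step uses that raising $x_l$ to $\xi_l$ increases $\alpha$. For the same reason, $\mathbb E_l[x_j\alpha^{-2}]\le\bar p_j\beta_j$ for each active subordinate $j\ne l$. From now on, sums range over active subordinates. We obtain

$$\sum_l\bar p_le_l\le(1-W)B+\sum_{l\ne j}\bar p_l\bar p_j\min\{\beta_l,\beta_j\}. \tag{7}$$

Put $\delta_l=\beta_l-1/b$, so that $\sum_l\bar p_l\delta_l=0$. Since $\min\{\delta_l,\delta_j\}\le\delta_l\mathbf 1[\delta_j>0]$,

$$\sum_{l\ne j}\bar p_l\bar p_j\min\{\delta_l,\delta_j\}\le-\sum_{j:\,\delta_j>0}\bar p_j^2\delta_j\le0 .$$

We may therefore replace each minimum in (7) by $1/b$. This yields

$$\sum_l\bar p_l(\bar p_l+be_l)\le W.$$

Define $q_l=\bar p_l/(\bar p_l+be_l)\in(0,1)$. Cauchy–Schwarz and the last inequality give $\sum_lq_l\ge W$. By (6),

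$$W\ge T\ge b\sum_l\frac{c_lq_l}{1-q_l}\ge b\,\Phi(W).$$

Together with (2), this gives $W\le F(W/\Phi(W))$, and so $W\le V$.

**Worst-case fraction.** If $V<1$, then $\Phi(V)\le c_1V/(1-V)$. Concavity of $F$ gives

$$V\ge F\big((1-V)/c_1\big)\ge(1-V)V^*+V(1-m).$$

Thus $V\ge V^*/(m+V^*)\ge V^*/(m+1)$. The bound is immediate if $V=1$.

On $\mathcal I_C$ with $C\ge4$, take $P=1/(m+1)$. The minimizer for $\Phi(P)$ is $(P,0,\dots,0)$, because $(1-P)^{-2}\le C$. Then $F(P/\Phi(P))=1-mP=P$, so $V=P$. ∎

### C. Proof of Theorem 2

**Construction.** We pay only subordinate 1 and choose $\alpha$ with $P=F(\alpha)\in(0,1)$. Subordinate 1 bids $P\alpha$, and opponent $j$ bids $\alpha[1-w_j\alpha]^+$. The opponents' bids are best responses by concavity. For subordinate 1, obtaining a share $p$ costs $c_1\alpha(1-P)p/(1-p)$.

**Case 1: $V^*\le1/2$.** Take $\alpha=1/c_1$, so that $P=V^*$, and set $\pi_1=p_1(1-2P+p_1)/(1-P)$. The utility from share $p$ is

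$$-\frac{p(p-P)^2}{(1-P)(1-p)},$$

which is maximized at $p=P$. Also $T=W=P$.

**Case 2: $V^*>1/2$.** Choose $P\in(1/2,1)$ with $F(2(1-P)/c_1)=P$. Take $\alpha=2(1-P)/c_1$ and $\pi_1=p_1^2/P$. The derivative of the utility has the sign of $p(1-p)^2-P(1-P)^2$, so the maximum is at $0$ or at $P$. The utility at $P$ is $P(2P-1)>0$. Hence we have an equilibrium with $T=W=P$. Concavity of $F$ gives $P\ge2(1-P)V^*-(2P-1)(m-1)$, and therefore

$$P\ge\frac{2V^*+m-1}{2V^*+2m-1}\ge\frac{m+1}{2m+1}V^*.$$

**A bound on rents.** Consider any equilibrium of a two-draw contract and a subordinate $l$. Suppose $\rho>0$ is such that the other players' expected total bid is at most $\rho$, and none of them bids more than $\xi_l+\rho$. We claim that

$$2\rho\,u_l\ge c_l\,\xi_l(\xi_l-\rho). \tag{8}$$

We may assume $\xi_l>0$. We bound the elasticity of each outcome's probability with respect to $l$'s bid, at $\xi_l$. The Chebyshev and Jensen inequalities give $\mathbb E_l[\alpha^{-3}]\ge\mathbb E_l[\alpha^{-2}]/\mathbb E_l[\alpha]$, and the same holds conditionally on any $x_j$.

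- If $l$ wins both draws, the elasticity is $2-2\xi_l\mathbb E_l[\alpha^{-3}]/\mathbb E_l[\alpha^{-2}]\le2\rho/(\xi_l+\rho)$.
- If $l$ and $j$ win one draw each, it is $1-2\xi_l\mathbb E_l[x_j\alpha^{-3}]/\mathbb E_l[x_j\alpha^{-2}]\le\rho/(\xi_l+\rho)$. Here we use $\mathbb E_l[\alpha\mid x_j]\le2\xi_l+2\rho$.
- If $l$ wins neither draw, the probability is nonincreasing in its bid.

Payments are nonnegative, so the first-order condition gives $c_l\xi_l\le\frac{2\rho}{\xi_l+\rho}(u_l+c_l\xi_l)$. This is (8).

**Upper bound on $\mathcal I_C$.** Consider an affordable equilibrium with $W>1/2$. Put $\mu=1-W$ and $b_0=1-\mu/m$. By (5), every $u_l\le1$, and $\sum_{l=2}^k\mathbb E[x_l]\le1/C$. By (2), $b\ge b_0$ and $\mathbb E[X]\ge Wb_0$. Hence

$$u_1\le W\mu/m,\qquad \xi_1\ge Wb_0-1/C. \tag{9}$$

If $Y>0$, the opponents' conditions give $m(D-1)=Y\mathbb E[\alpha^{-2}]\ge YD^2$. Multiplying by $Y$ and using $YD=\mu$ gives $Y\le\mu b_0$. This also holds if $Y=0$.

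Let $l\in\{2,\dots,k\}$ have the largest $\xi_l$, and apply (8) with $\rho=\xi_1+Y+1/C$. Since $u_l\le1$, we get $\xi_l\le\xi_1+Y+3/C$. We may therefore apply (8) to subordinate 1 with $\rho=\mu b_0+3/C$.

Now let $C\to\infty$ along equilibria for which $W$ converges to a limit above $1/2$. In the limit, (8) and (9) give

$$b_0(1-2\mu)\le2\mu^2/m.$$

This simplifies to $\mu\ge m/(2m+1)$. The construction gives the matching lower bound on $V_2$. ∎

### D. Proof of Theorem 3

The unpaid subordinates bid zero. Write $x$ and $z$ for the bids of the worker and the auditor. Let $R=x+Y$, so that $\alpha=R+z$. The contract (4) reads $\pi_1=Mxf$ and $\pi_2=Lzg$, where

$$f=\frac{z(\gamma\alpha+x)}{\alpha^3},\qquad g=\frac{z(\sigma z+Y)}{(z+R)^3}.$$

We take $\theta\in(0,1/2]$, $\gamma=(1-2\theta)/(2+2\theta)\in[0,1/2)$ and $\sigma\in[1/4,1/2)$. For $z>0$, differentiation gives

$$\operatorname{sign}\partial_xf=\operatorname{sign}\big(\theta(Y+z)-x\big),\qquad \operatorname{sign}\partial_zg=\operatorname{sign}\big(R-\psi(z)\big), \tag{10}$$

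where

$$\psi(z)=\frac{z(\sigma z+2Y)}{2\sigma z+Y}.$$

The function $\psi$ is strictly increasing and satisfies $\psi(z)\le2z$. Since $\sigma\ge1/4$, it also satisfies $\psi(z)\le z+2Y$.

**Choice of parameters.** When $Y=1$,

$$(2\sigma z+1)\big(\psi(z)-1-\theta(1+z)\big)=\sigma(1-2\theta)z^2+\big(2-\theta-2\sigma(1+\theta)\big)z-(1+\theta).$$

The right side increases strictly on $z\ge0$ and has a unique positive root $\zeta$. By homogeneity, for every $Y>0$,

$$\operatorname{sign}\big(\psi(z)-Y-\theta(Y+z)\big)=\operatorname{sign}(z-\zeta Y). \tag{11}$$

Set $r=1+\theta(1+\zeta)$. We use two families of parameters.

- If $\sigma=1/4$, the quadratic equals $3-6\theta\ge0$ at $z=2$, so $\zeta\le2$. As $\theta$ ranges over $(0,1/2]$, the value $r$ covers $(1,5/2]$.
- If $\theta=1/2$, then $\zeta=1/(1-2\sigma)$. As $\sigma$ ranges over $[1/4,1/2)$, the value $r$ covers $[5/2,\infty)$.

Since $P<V^*$, we have $c_1A(P)<1$. By continuity we can fix $Q\in(P,1)$ such that

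$$c_1\,\frac{Q}{1-Q}\,(1-P)A(Q)<P. \tag{12}$$

Choose parameters from one of the two families with $r=1/(1-Q)$. By (10), when $Y=1$ and $R=r$, the bid $\zeta$ maximizes $g$. Accordingly, define

$$G=\max_{z>0}\frac{rz(\sigma z+1)}{(z+r)^3}=\frac{r\zeta(\sigma\zeta+1)}{(\zeta+r)^3},\qquad L=\frac{c_2A(P)}{G}.$$

Only $M$ remains to be chosen, and we take it large.

Fix any equilibrium, and let $\varepsilon=\Pr(z>0)$. Let $\bar f(x)$ and $\bar g(z)$ be the averages of $f$ and $g$ over the other subordinate's strategy. The utilities are $x(M\bar f(x)-c_1)$ and $z(L\bar g(z)-c_2)$. At any positive point of the respective support, the first-order condition and $u_i\ge0$ give

$$\bar f'(x)\le0,\qquad \bar g'(z)\le0, \tag{13}$$

with equality if that player's utility is zero. Let $x^-$ be the least point in the worker's support. The worker's expected utility is continuous at $0$, so $x^-=0$ implies $u_1=0$.

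**Step 1: Audits are rare.** Let $z>0$ lie in the auditor's support. By (10) and (13),

$$\psi(z)\ge x^-+Y. \tag{14}$$

Hence $x^-+Y\le2z$ and $x^-\le Y+z$. In particular, $p_1\le1/2$ when the bids are $x^-$ and $z$. For $p_1\le1/2$ and $\gamma\le1/2$,

$$x\,\partial_x\pi_1=Mp_1p_2\big[\gamma(1-2p_1)+p_1(2-3p_1)\big]\ge\pi_1/4 .$$

Indeed, the bracket minus $(\gamma+p_1)/4$ is concave in $p_1$ and nonnegative at $0$ and $1/2$. If $x^->0$, the worker's first-order condition now gives $u_1\le3c_1x^-$. Whether or not $x^->0$, we have $u_1\le6c_1z$ for every positive $z$ in the support.

Since $\pi_2\le L$, the auditor bids at most $Z=L/c_2$. Suppose the event $\{s/2<z\le s\}$ has positive probability. Then $Y\le2s$ and $u_1\le6c_1s$. If the worker bids $s$, then $p_1\ge1/4$ and $p_2\ge1/8$ on this event, so $\pi_1\ge M/128$. Therefore

$$\frac{M}{128}\Pr(s/2<z\le s)\le u_1+c_1s\le7c_1s .$$

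Summing over $s=Z,Z/2,Z/4,\dots$ gives

$$\varepsilon\le1792\,c_1Z/M. \tag{15}$$

Take $M$ so large that (15) implies $\varepsilon<1$ and $(1-\varepsilon)A(Q)>A(P)$. The auditor then bids zero with positive probability, so $u_2=0$. Consequently,

$$\bar g(z)\le G/A(P)\quad\text{for all }z>0, \tag{16}$$

with equality at positive points of its support. Independence of $x$ and $z$ also gives $R>0$ almost surely, and

$$(1-\varepsilon)\,\mathbb E[1/R]\le D\le\mathbb E[1/R]. \tag{17}$$

**Step 2: The worker earns no rent.** We first show that the following cannot hold:

$$\varepsilon>0\quad\text{and}\quad R\ge rY\text{ almost surely}. \tag{18}$$

Under (18), the definition of $G$ and homogeneity give

$$g\le\frac{z(\sigma z+R/r)}{(z+R)^3}\le\frac GR .$$

The equality case of (16) then gives $\mathbb E[1/R]\ge1/A(P)$, so $D\ge(1-\varepsilon)/A(P)$. On the other hand, $Y/\alpha\le1/r$, so (1) gives $F(1/D)\ge Q$. That is, $D\le1/A(Q)$. These two bounds contradict the choice of $M$.

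If $\varepsilon=0$, the worker is never paid and bids zero. If $Y=0$, then $\alpha>0$ forces $\varepsilon>0$, and (18) holds. Hence $Y>0$.

Now suppose that $x^->0$, so that $\varepsilon>0$. Let $z^-$ be the least positive point in the auditor's support, which exists by (14). By (10) and (13), $x^-\ge\theta(Y+z^-)$. With (14) and (11), this gives $z^-\ge\zeta Y$. Thus $x^-+Y\ge rY$, which is (18) again. We conclude that $x^-=0$ and $u_1=0$.

**Step 3: Neither subordinate overbids.** Both utilities are zero, so (13) holds with equality. By (10), the worker's largest bid satisfies $\xi_1\le\theta(Y+\xi_2)$. If $\xi_2>0$, then also $\psi(\xi_2)\le\xi_1+Y$. By (11), in all cases,

$$\xi_2\le\zeta Y,\qquad Y\le R\le Y+\theta(Y+\xi_2)\le rY. \tag{19}$$

**Step 4: The auditor detects underbidding.** We show that

$$\sup_{z>0}\bar g(z)\ge G\,\mathbb E[1/R]. \tag{20}$$

Both sides are homogeneous of degree $-1$ in the bids, so we rescale to $Y=1$.

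**Case 1: $\sigma=1/4$.** The function $R/(\zeta+R)^3$ decreases for $R\ge\zeta/2$, and hence on $[1,r]$. At the bid $z=\zeta$ we therefore have $Rg\ge G$, which gives (20).

**Case 2: $\theta=1/2$.** Consider the bid $z=\max\{\xi_2,\min\{\zeta,15/4\}\}$, so that $\xi_2\le z\le\zeta$. Put

$$\tau=\frac{z+R}{z+1},\qquad \delta=1-\frac z\zeta\ge0,\qquad \kappa=\frac{27}{4(z+3)} .$$

By (19), $1\le R\le(3+z)/2$, so $\tau\in[1,3/2]$. Using $2\sigma z=z-1+\delta$, we have

$$\bar g(z)=\frac{z(z+1+\delta)}{2(z+1)^3}\,\mathbb E[\tau^{-3}]. \tag{21}$$

The function $\tau^4/R$ is convex in $R$. It equals $1$ at $\tau=1$ and $3\kappa/2$ at $\tau=3/2$. It therefore lies below the chord $\kappa\tau+(1-\kappa)(3-2\tau)$, and

$$\mathbb E[1/R]\le\kappa\,\mathbb E[\tau^{-3}]+(1-\kappa)\,\mathbb E[\tau^{-4}(3-2\tau)]. \tag{22}$$

If $z\le15/4$, then $\kappa\ge1$ and the last term is nonpositive.

If $z>15/4$, then $z=\xi_2$, so $\bar g'(z)=0$. Direct computation gives

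$$(z+1)\,\partial_z\ln g=2+\eta-\frac3\tau,\qquad \eta=\frac{2\delta}{z(z+1+\delta)} .$$

The condition $\bar g'(z)=0$ thus reads $\mathbb E[\tau^{-4}(3-2\tau)]=\eta\,\mathbb E[\tau^{-3}]$. Moreover,

$$(1-\kappa)\eta=\kappa\,\frac{4z-15}{27}\,\eta\le\frac{\kappa\delta}{z+1}.$$

In both situations, (21) and (22) give

$$\mathbb E[1/R]\le\kappa\,\frac{z+1+\delta}{z+1}\,\mathbb E[\tau^{-3}]=\frac{\bar g(z)}{H(z)},\qquad H(z)=\frac{2z(z+3)}{27(z+1)^2}.$$

Substituting $r=(3+\zeta)/2$ shows that $H(\zeta)=G$. The function $H$ decreases on $[3,\infty)$, and either $z=\zeta$ or $15/4\le z\le\zeta$. Hence $H(z)\ge G$, which proves (20).

**Step 5: Winning probability and budget.** By (16), (17) and (20), $D\le1/A(P)$. Thus (1) gives $W\ge P$.

For the budget, (1) and (19) give

$$1-F(1/D)\ge\frac{(1-\varepsilon)\,\mathbb E[YR^{-2}]}{\mathbb E[R^{-1}]}\ge(1-\varepsilon)(1-Q).$$

So $1/D\le A(Q_\varepsilon)$, where $Q_\varepsilon=Q+\varepsilon(1-Q)<1$. It follows that $Y=(1-W)/D\le(1-P)A(Q_\varepsilon)$. Both rents vanish, so (5) and (19) yield

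$$T\le\Big(c_1\frac{Q}{1-Q}+c_2\zeta\varepsilon\Big)(1-P)A(Q_\varepsilon).$$

By (12) and (15), the right side is below $P$ for all sufficiently large $M$, uniformly over equilibria.

**Step 6: Existence.** Restrict bids to a compact interval beyond which they are strictly dominated by zero. Utilities are continuous except at the origin. There, allow the convex hull of their limit values.

The theorem of Simon and Zame [11] concerns games with compact metric strategy spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. It states that some measurable selection admits a mixed equilibrium. Take such a selection and equilibrium.

Suppose the origin has positive probability. Each opponent must then receive the whole prize there, since otherwise it would prefer a very small bid. The selection therefore pays the auditor nothing at the origin. But a very small bid would earn the auditor $L\sigma$ in that event, a contradiction.

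The origin thus has probability zero. Replacing the selected payoffs there by zero leaves equilibrium utilities unchanged and improves no deviation. We obtain an equilibrium of our game.

Finally, a contract can ignore additional draws, so Lemma 1 gives $V_d=V^*$ for all $d\ge3$. ∎

### E. Proof of Remark 2

At a pure profile, the probability of any list of $d$ winners has elasticity at most $d(1-p_1)$ in $x_1$. In an affordable pure equilibrium on $\mathcal I_C$, the first-order condition therefore gives $x_1\le d(1-p_1)W$.

Put $\mu=1-W$. By (2), $\alpha\ge1-\mu/m$. By (5), $x_1\ge W\alpha-1/C$, and so $1-p_1\le\mu+1/(C\alpha)$. Along any sequence with $C\to\infty$ and $W$ converging to a positive limit, we obtain $1-\mu/m\le d\mu$. Hence $\mu\ge m/(md+1)$ in the limit. ∎
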